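# Identifying clusters of extremal dependence from the ranks of a few extreme events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random vectors can be clustered by comparing rank-based estimates of their angular measures. The existing theory lets the number of extreme events per vector diverge, whereas applications often offer many vectors with few events each. We ask how many events are needed when the margins are unknown and differ between vectors. In the bivariate case, one event determines the angular measure. The limiting rank, in the second variable, of the observation that is largest in the first is a mixture of geometric variables, and the mixing law gives an explicit homeomorphism between angular measures and all probability measures on $[0,\infty]$. Consequently, one event can never reveal the presence of several groups. Two events always can. More generally, $2K-1$ events identify $K$ groups, and $2K$ events also exclude every population with more groups. Both numbers are optimal, and they equal those for independent draws with known margins. On the open simplex, the angles alone suffice. A minimum-distance procedure then estimates the number of groups and their angular measures consistently. With a modified ranking, the identification results hold in every dimension.

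**Keywords:** Angular measure, Clustering, Concomitant, Extreme value theory, Identifiability, Mixture model, Rank

## 1 Introduction

Studies of compound hazards and of financial contagion often compare the joint extremes of the same variables at many sites. Each site has its own marginal distributions, which are removed by ranking, and contributes only a short list of extreme events. It is therefore useful to know how short these lists can be before the groups of sites, and the dependence structure within each group, become impossible to recover.

Vignotto et al. (2021) cluster sites by a Kullback–Leibler divergence between tail probabilities, and O'Toole et al. (2025) by a divergence between fitted conditional extremes models. More recently, Gasser et al. (2026) proposed Wasserstein distances between rank-based empirical angular measures. They proved consistency when the number $K$ of groups is known and the number of exceedances per site diverges. Their hydrological application has 182 catchments and admits records with as few as 50 events. If the number of exceedances stays fixed, the empirical angular measure does not converge to the angular measure, and it is not clear what information it retains.

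The rank in one variable of an observation selected through another was studied by David et al. (1977). Ledford and Tawn (1998) and Khorrami Chokami and Kratz (2023) related such concomitants to extremal dependence. Dombry et al. (2018) obtained the limiting probability that both variables attain their maxima together, and showed that it equals Kendall's tau of the limiting extreme-value copula. This probability is the first term of the rank distribution considered below. Separately, Fernández Serrano (2021) removed the shape constraints on bivariate extreme-value copulas by means of a Williamson transform, without reference to ranks.

With known margins, the limiting angles at a site are independent draws, and the theory of mixtures applies. Teicher (1963) showed that $2K-1$ trials identify a mixture of $K$ binomial laws. Vandermeulen and Scott (2019) proved that $2K-1$ independent draws per unit identify any mixture of $K$ probability measures, that $2K$ draws determine it among all finite mixtures, and that both numbers are optimal. These results do not cover ranks. The ranks at a site are dependent, because they are computed against the same observations, and the scale on which they measure an event depends on the unknown angular measure.

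We show that ranking costs no additional event. The argument rests on two distributions attached to each angular measure, one for the last retained event and one for the others, and on a differential identity that links them. The first distribution is also a constraint-free coordinate for the angular measure. We then establish consistency of a clustering procedure that uses a fixed number of events per site and does not require $K$ to be known.

## 2 Methods

### 2.1 Statistical framework

We consider $n$ bivariate random vectors with continuous margins, each observed through $T$ independent and identically distributed realizations. The margins are unknown and may differ between vectors. For one vector, let $r^{(1)}$ and $r^{(2)}$ be the ranks of an observation, counted from the top. On the empirical Pareto scale, its radius is $(T+1)(1/r^{(1)}+1/r^{(2)})$ and its angle is $r^{(2)}/(r^{(1)}+r^{(2)})$, the simplex being identified with $[0,1]$.

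Fix an integer $k\ge1$. Let $\widehat H_T$ be the empirical distribution of the angles of the observations whose radius exceeds $T/k$. This is the estimator of Gasser et al. (2026), with their intermediate sequence replaced by the constant $k$.

We call the $k$ observations with $r^{(1)}\le k$ the *events*, and write $N_{j,T}$ for the value of $r^{(2)}$ when $r^{(1)}=j$. All events are radial exceedances. If $T>2k$, any other exceedance has $r^{(2)}<2k(k+1)$ and hence $r^{(2)}/r^{(1)}<2k$. The set

$$
\mathcal E_T=\{N_{j,T}/j:\ j\le k,\ N_{j,T}/j\ge 2k\}\tag{1}
$$

can therefore be read from the atoms of $\widehat H_T$.

### 2.2 Angular measure and limiting ranks

Let $\mathcal H$ be the set of probability measures on $[0,1]$ with mean $1/2$. It is compact for the Wasserstein distance $W_1$. Let $\mathcal H^\circ$ be the subset carried by $(0,1)$.

For $H\in\mathcal H$, let $\Lambda$ be the image of $2\,\mathrm ds\,H(\mathrm d\theta)$ under $(s,\theta)\mapsto(s/\theta,\,s/(1-\theta))$, $s>0$. This measure on $[0,\infty]^2\setminus\{(\infty,\infty)\}$ is homogeneous of order one and has Lebesgue margins. A copula is in the domain of attraction of $H$ if a pair $(V^{(1)},V^{(2)})$ drawn from it satisfies $T\operatorname{pr}\{T(1-V^{(1)},1-V^{(2)})\in\cdot\}\to\Lambda$ vaguely.

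Let $\Pi$ be a Poisson process with intensity $\Lambda$. Its points with finite first coordinate are $(\Gamma_j,\Gamma_jY_j)$, $j\ge1$. Here the $\Gamma_j$ are the arrival times of a unit-rate Poisson process. The $Y_j$ are independent of these times and are independent copies of a variable $Y$, distributed as $\theta/(1-\theta)$ under $2\theta H(\mathrm d\theta)$. The law of $Y$ determines $H$, and it can be any law on $(0,\infty]$ with $E(1/Y)\le1$. The boundary masses are

$$
2H\{1\}=\operatorname{pr}(Y=\infty),\qquad 2H\{0\}=1-E(1/Y).\tag{2}
$$

Let $N_j$ be the number of points of $\Pi$ whose second coordinate is at most $\Gamma_jY_j$. Write $P_H^k$ for the law of $N=(N_1,\dots,N_k)$ on the compact space $\overline{\mathbb N}^k$, where $\overline{\mathbb N}=\{1,2,\dots,\infty\}$. Define $\mathcal E$ from $N$ as in (1).

**Lemma 1.** *For a copula in the domain of attraction of $H$, the law of $(N_{1,T},\dots,N_{k,T})$ converges weakly to $P_H^k$. The map $H\mapsto P_H^k$ is continuous.*

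A *population* is a probability measure $\pi$ on $\mathcal H$, and we put $P_\pi^k=\int P_H^k\,\pi(\mathrm dH)$. The populations supported on at most $K$ points, called *groups*, form the set $\mathcal P_K$.

### 2.3 Rank coordinates for angular measures

Define

$$
D(y)=\Lambda\{(a,b):a>1,\ b\le y\}=y-E\min(1,y/Y),\qquad D(\infty)=\infty .\tag{3}
$$

Thus $1+D(y)$ is the stable tail dependence function at $(1,y)$. With $U$ uniform on $(0,1)$ and independent of $Y$, let

$$
\Psi_H=\text{law of }D(Y),\qquad \Phi_H=\text{law of }D(UY).
$$

Both are probability measures on $[0,\infty]$. We use the same symbols for their distribution functions.

### 2.4 Minimum-distance clustering

Choose positive weights $w_r$, $r\in\overline{\mathbb N}^k$, that sum to one, and set

$$
\varrho(P,Q)=\sum_r w_r\,|P(N\le r)-Q(N\le r)|.
$$

This distance metrizes weak convergence. Let $\widehat P$ be the empirical distribution of the $n$ observed rank vectors. Given a tolerance $\varepsilon>0$, define

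$$
\widehat K=\inf\Big\{m\ge1:\ \min_{\pi\in\mathcal P_m}\varrho(\widehat P,P_\pi^k)\le\varepsilon\Big\}.
$$

When $\widehat K$ is finite, let $\widehat\pi=\sum_g\widehat\alpha_g\delta_{\widehat H_g}$ attain the minimum at $m=\widehat K$. A vector with observed ranks $r$ is assigned to a group that maximizes $\widehat\alpha_gP^k_{\widehat H_g}\{r\}$.

## 3 Identifiability and Consistency of Clustering Procedures

We first describe exactly what one event reveals.

**Theorem 1 (One event).** *For every $H\in\mathcal H$,*

$$
\operatorname{pr}(N_1>l)=\int_{[0,\infty]}\Big(\frac{x}{1+x}\Big)^l\,\Psi_H(\mathrm dx),\qquad l=1,2,\dots.\tag{4}
$$

*The map $H\mapsto\Psi_H$ is a homeomorphism from $\mathcal H$ onto the set of all probability measures on $[0,\infty]$. If $d$ is the quantile function of $\Psi_H$, then the quantile function of $Y$ is*

$$
y(v)=\{d(v)+v\}\exp\Big\{\int_v^1\frac{\mathrm du}{d(u)+u}\Big\},\qquad 0<v<1 .\tag{5}
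$$

*The measure $H$ belongs to $\mathcal H^\circ$ if and only if $\Psi_H\{\infty\}=0$ and $\int x^{-1}\Psi_H(\mathrm dx)=\infty$. Moreover,*

$$
W_1(H,\widetilde H)\le3\int_0^\infty\big|\Psi_H(x)^{1/2}-\Psi_{\widetilde H}(x)^{1/2}\big|\,\frac{\mathrm dx}{(1+x)x^{1/2}} .\tag{6}
$$

By Hausdorff's moment theorem, the law of $N_1$ therefore determines $H$, and the possible survival functions of $N_1$ are exactly the completely monotone sequences that start at one. This set is convex. Every population thus has the same one-event law as a single angular measure, which lies in $\mathcal H^\circ$ if the population is carried by $\mathcal H^\circ$. Detecting clusters requires more events.

**Theorem 2 (Identification of $K$ groups).** *Let $\pi\in\mathcal P_K$, and let $\widetilde\pi$ be a population with $P^k_{\widetilde\pi}=P^k_\pi$.*

*(i) If $k\ge2K-1$ and $\widetilde\pi\in\mathcal P_K$, then $\widetilde\pi=\pi$.*

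*(ii) If $k\ge2K$, then $\widetilde\pi=\pi$, with no restriction on $\widetilde\pi$.*

*(iii) If both populations are carried by $\mathcal H^\circ$, then (i) and (ii) hold under the weaker hypothesis that $\mathcal E$ has the same law under $\pi$ and $\widetilde\pi$.*

Part (ii) with $K=1$ says that two events detect any heterogeneity. Part (iii) says that, on the open simplex, the empirical angular measure at a fixed level already identifies the groups.

**Theorem 3 (Necessary numbers of events).**

*(i) For $k=2K-2$, there are two distinct populations in $\mathcal P_K$ with the same law $P^k$. For $k=2K-1$, there are populations with exactly $K$ and $K+1$ groups and the same law $P^k$.*

*(ii) If $k^2\le2K-2$, there are two distinct populations in $\mathcal P_K$, both carried by $\mathcal H^\circ$, with the same law $P^k$.*

For estimation, we make the following assumptions.

**Assumption 1.** The copulas of the $n$ vectors are drawn independently from a fixed distribution. Each is in the domain of attraction of an angular measure, whose law is $\pi$. Given the copulas, the $n$ samples are independent.

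Let $b_T$ be the $\varrho$-distance between $P_\pi^k$ and the law of one observed rank vector. By Lemma 1 and dominated convergence, $b_T\to0$.

**Assumption 2.** The integer $k$ is fixed, while $n,T\to\infty$, $\varepsilon\to0$ and $(n^{-1/2}+b_T)/\varepsilon\to0$.

**Theorem 4 (Consistency).** *Suppose that Assumptions 1 and 2 hold.*

*(i) Let $\pi=\sum_{g=1}^K\alpha_g\delta_{H_g}$ have exactly $K$ groups, and let $k\ge2K-1$. Then $\operatorname{pr}(\widehat K=K)\to1$. After relabelling, $\widehat\alpha_g\to\alpha_g$ and $W_1(\widehat H_g,H_g)\to0$ in probability.*

*(ii) If in addition every $H_g$ lies in $\mathcal H^\circ$, the proportion of misassigned vectors converges in probability to the Bayes risk $1-\sum_r\max_g\alpha_gP^k_{H_g}\{r\}$.*

*(iii) If $\pi\notin\mathcal P_K$ and $k\ge2K$, then $\operatorname{pr}(\widehat K>K)\to1$.*

The projected Aitchison map of Gasser et al. (2026) extends to a Lipschitz function on $[0,1]$. The convergence in (i) therefore also holds in their projected Wasserstein–Aitchison distance.

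Finally, consider dimension $p\ge3$, and angular measures with no mass on the face $\{\theta^{(1)}=0\}$. The events are again the $k$ observations that are largest in the first variable. Allocate every other observation, independently and uniformly, to one of the variables $2,\dots,p$. In variable $m$, rank the events among themselves and the observations allocated to $m$. We call the results *split ranks*; for $p=2$ they would be the ordinary ranks.

Let $(Y^{(2)},\dots,Y^{(p)})$ be distributed as $(\theta^{(1)}/\theta^{(m)})_{m}$ under $p\,\theta^{(1)}H(\mathrm d\theta)$. Define $D_m$ from $Y^{(m)}$ by (3), and let $\Psi_H$ and $\Phi_H$ be the laws of $(D_m(Y^{(m)}))_m$ and $(D_m(UY^{(m)}))_m$.

**Theorem 5 (Arbitrary dimension).** *The map $H\mapsto\Psi_H$ is a bijection from these angular measures onto the probability measures on $[0,\infty]^{p-1}$ under which $1/x$ has infinite mean in each coordinate. Theorem 2(i)–(ii) and Theorem 3(i) hold for the limiting law of the split ranks.*

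All proofs are given in the Supplementary Material.

## 4 Examples

For the Gumbel–Hougaard copula with parameter $\phi>1$, we have $D(y)=(1+y^\phi)^{1/\phi}-1$. Equation (S1) below gives $1-\Psi_H(x)=(1+x)^{1-\phi}$. Hence $N_1$ has the Yule–Simon law

$$
\operatorname{pr}(N_1>l)=\prod_{i=1}^l\frac{i}{i+\phi-1}.
$$

In particular, $\operatorname{pr}(N_1=1)=1-1/\phi$ is Kendall's tau, in agreement with Dombry et al. (2018).

The first simulation study of Gasser et al. (2026) includes three groups from this family. With one event per vector, such a population is imitated exactly by the single measure obtained from (5) with

$$
1-\Psi(x)=\sum_{g=1}^3\alpha_g(1+x)^{1-\phi_g}.
$$

Two events refute this imitation. Five identify the three measures and their weights without any parametric assumption, and six exclude all other populations.

For a second example, take $\Psi=v\delta_0+(1-v)\delta_\infty$ with $0<v<1$. By (5), $Y=v$ with probability $v$, and $Y=\infty$ otherwise. This is a Marshall–Olkin model. If $v$ varies between vectors, then

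$$
\operatorname{pr}(N_1=1,N_2=2)-\operatorname{pr}(N_1=1)^2=\operatorname{var}(v).
$$

Identity (S7) plays the role of this variance formula for general angular measures.

## 5 Conclusion

The number of extreme events needed to identify a population of angular measures depends on the number of groups, and is not increased by ignorance of the margins. One event determines a common angular measure, two detect heterogeneity, and $2K-1$ identify $K$ groups.

Several questions remain. First, the results concern identifiability and consistency, and give no rates. Since (4) is a moment problem, a small $k$ can be expected to require a very large $n$. Second, optimality refers to the ranks of the $k$ events and to the class of all angular measures. On the open simplex, we have only shown that the required number lies between $(2K-1)^{1/2}$ and $2K-1$. Third, for $p\ge3$ we do not know whether ordinary ranks can replace split ranks. Finally, Theorem 4 assumes independent vectors, and spatial applications would call for a version that allows dependence between sites.

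## Supplementary Material

### S1 Limiting ranks and rank coordinates

**Proof of Lemma 1.** Under the domain-of-attraction condition, the point process of the $T$ pairs $T(1-V_t^{(1)},1-V_t^{(2)})$ converges weakly to $\Pi$ in the vague topology (Resnick, 2007, Theorem 6.2). If $H_m\to H$, the intensities converge vaguely, so the Poisson processes converge as well. It suffices to show that the rank vector is a continuous function of the point configuration at almost every realization of $\Pi$.

Since $\Lambda$ has Lebesgue margins, each coordinate almost surely takes infinitely many finite values, no two of them equal. Take $c>\Gamma_k$ that is not a coordinate of a point. Along a vaguely convergent sequence of configurations, the points in the compact set $\{\min(a,b)\le c\}$ are eventually constant in number and converge.

If $Y_j<\infty$, choose $c>\Gamma_jY_j$; the $j$th rank is then eventually $N_j$. If $Y_j=\infty$, it is eventually at least the number of points of $\Pi$ with $b\le c$, which can be made arbitrarily large. ∎

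We next record the identities used below. By (3), $D$ is convex, continuous and nondecreasing, with $D(0)=0$ and $y-1\le D(y)\le y$. Let $F$ be the distribution function of $Y$, and let primes denote right derivatives. Then $D'(y)=1-E(Y^{-1};Y>y)$, so

$$
yD'(y)=D(y)+F(y).\tag{S1}
$$

For $0<x<\infty$, there is a unique $\omega(x)$ with $D(\omega(x))=x$, and $\omega$ is concave. Since $\operatorname{pr}(UY\le y)=E\min(1,y/Y)=y-D(y)$, we have

$$
\Phi_H(x)=\omega(x)-x,\qquad \Psi_H(x)=F(\omega(x)).
$$

Evaluating (S1) at $y=\omega(x)$ and using $\omega'(x)=1/D'(\omega(x))$ gives

$$
\{x+\Psi_H(x)\}\{1+\Phi_H'(x)\}=x+\Phi_H(x).\tag{S2}
$$

In particular, $\Phi_H$ determines $\Psi_H$. By concavity, the right difference quotients of $\Phi_H$ at $x$ lie in $[0,1/x]$ for every $H$.

**Proof of Theorem 1.**

*Step 1: The law of the rank.* Given $(\Gamma_1,Y_1)$, the other points form a Poisson process with intensity $\Lambda$ restricted to $\{a>\Gamma_1\}$. By homogeneity, $N_1-1$ is Poisson with mean $\Gamma_1D(Y_1)$, and is infinite if that mean is infinite. Integrating over the exponential variable $\Gamma_1$ gives (4).

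*Step 2: Injectivity.* Let $y$ be the quantile function of $Y$, so that $d(v)=D(y(v))$. Put

$$
g(v)=1-\int_v^1\frac{\mathrm du}{y(u)}.
$$

If $y(v)<\infty$, then $E\min\{1,y(v)/Y\}=v+y(v)\int_v^1\mathrm du/y(u)$. Hence

$$
d(v)+v=y(v)g(v).\tag{S3}
$$

If $y(v)=\infty$, then $g(v)=1$ and both sides are infinite. Thus $g>0$ on $(0,1]$, and $g'=1/y=g/(d+v)$ almost everywhere. Since $g(1)=1$,

$$
g(v)=\exp\Big\{-\int_v^1\frac{\mathrm du}{d(u)+u}\Big\}.\tag{S4}
$$

Together with (S3), this proves (5).

*Step 3: Surjectivity.* Let $d:(0,1)\to[0,\infty]$ be any quantile function. Define $g$ by (S4) and $y$ by (5). For $v<v'$ with $d(v')<\infty$,

$$
\log\frac{y(v')}{y(v)}\ge\log\frac{d(v)+v'}{d(v)+v}-\int_v^{v'}\frac{\mathrm du}{d(v)+u}=0 .
$$

So $y$ is positive and nondecreasing. Also $g'=1/y$, which gives $\int_v^1\mathrm du/y(u)=1-g(v)\le1$. Therefore $y$ is the quantile function of an admissible variable $Y$. The calculation leading to (S3) shows that $D(y(v))=y(v)g(v)-v=d(v)$.

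*Step 4: Boundary masses.* By (2), $2H\{1\}=\Psi_H\{\infty\}$ and $2H\{0\}=g(0+)$. The latter vanishes if and only if $\int_0^1\mathrm du/\{d(u)+u\}=\infty$.

If this integral is finite, monotonicity gives $u/\{d(u)+u\}\to0$ as $u\to0$. Then $d(u)\ge u$ near zero, so $\int_0^1\mathrm du/d(u)<\infty$. The converse is immediate.

*Step 5: Stability.* Let $f$ be 1-Lipschitz with $f(0)=0$. Then $\int f\,\mathrm dH=E\{f(\Theta)/\Theta\}/2$, where $\Theta=Y/(1+Y)$, and $f(\theta)/\theta$ is 2-Lipschitz in $\log\theta$. Put $e(v)=1/\{d(v)+v\}$, so that $1/y=ge$, and mark the quantities of $\widetilde H$ by a tilde. Kantorovich duality and the quantile coupling give

$$
W_1(H,\widetilde H)\le\int_0^1\Big|\log\frac{1+ge}{1+\tilde g\tilde e}\Big|\,\mathrm dv
\le\int_0^1\Big|\log\frac g{\tilde g}\Big|\,\mathrm dv+I,
\qquad I=\int_0^1\Big|\log\frac{1+e}{1+\tilde e}\Big|\,\mathrm dv ,
$$

where the second inequality uses $g,\tilde g\le1$. By (S4), the integral involving $g/\tilde g$ is at most $\int_0^1u\,|e(u)-\tilde e(u)|\,\mathrm du$. This is at most $2I$, because $e(u),\tilde e(u)\le1/u$. Finally,

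$$
\Big|\frac{\partial}{\partial x}\log\Big(1+\frac1{x+v}\Big)\Big|=\frac1{(x+v)(1+x+v)}\le\frac1{2(vx)^{1/2}(1+x)} .
$$

Integrating this bound over the region between the graphs of $d$ and $\tilde d$, first in $v$, yields (6).

By (6) and dominated convergence, the map $\Psi_H\mapsto H$ is continuous. A continuous bijection between compact metric spaces is a homeomorphism. ∎

### S2 Identification of the groups

Fix $k$. For $j\le k$, put $U_j=\Gamma_j/\Gamma_k$ and $\xi_j=D(U_jY_j)$. The marks $(U_j,Y_j)_{j\le k}$ are independent of $\Gamma_k$. After a uniformly random permutation of the first $k-1$ indices, $\xi=(\xi_1,\dots,\xi_k)$ has law $\Phi_H^{\otimes(k-1)}\otimes\Psi_H$.

Let $M_j$ be the number of points other than the $k$ events whose second coordinate is at most $\Gamma_jY_j$. Given the events, these other points form a Poisson process on $\{a>\Gamma_k\}$. We may therefore write $M_j=\mathcal N(\Gamma_k\xi_j)$, where $\mathcal N$ is a unit-rate Poisson process independent of $\Gamma_k$ and of the marks. The joint law of $(\Gamma_k,\mathcal N)$ does not depend on $H$.

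Suppose that $\xi_{j_1}\le\dots\le\xi_{j_m}<\infty$, and set $\xi_{j_0}=M_{j_0}=0$. Given the marks, the increments $M_{j_i}-M_{j_{i-1}}$ take the values $e_1,\dots,e_m$ with probability

$$
\frac{(k-1+\sum_ie_i)!}{(k-1)!\prod_ie_i!}\Big(1-\sum_iz_i\Big)^k\prod_iz_i^{e_i},
\qquad z_i=\frac{\xi_{j_i}-\xi_{j_{i-1}}}{1+\xi_{j_m}} .\tag{S5}
$$

The vector $z$ is bounded, satisfies $\sum_iz_i<1$, and determines $\xi_{j_1},\dots,\xi_{j_m}$.

**Lemma S1.** *Under a population $\pi$, the law of $N$ determines the law of $\xi$. Among populations carried by $\mathcal H^\circ$, so does the law of $\mathcal E$.*

**Proof.**

*Step 1: Ranks.* Fix distinct indices $j_1,\dots,j_m$. Let $A$ be the event that $N_{j_1}<\dots<N_{j_m}<\infty$ and that all other $N_j$ are infinite. It depends only on the marks.

On $A$, the other $\xi_j$ are infinite and $M_{j_i}=N_{j_i}-i$. By (S5), the law of $N$ determines all moments of the measure $E\{(1-\sum_iz_i)^k;\,A,\ z\in\cdot\}$. This measure has bounded support, so it is determined by its moments. Dividing by the positive weight gives the law of $\xi$ on $A$. The events $A$ partition the sample space up to a null set, which proves the first claim.

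*Step 2: Angles.* Take two populations on $\mathcal H^\circ$ with the same law of $\mathcal E$, and let $\nu$ be the difference of their laws of $\xi$. For $S\subseteq\{1,\dots,k\}$, let $\nu_S$ be the restriction of $\nu$ to $\{\xi_j>0\text{ exactly for }j\in S\}$.

All $\xi_j$ are finite, and the positive ones are almost surely distinct. If $\xi_j=0$, then $N_j\le k$, and event $j$ does not contribute to $\mathcal E$. If $\xi_j>0$, then $N_j=M_j+\#\{l\le k:\xi_l\le\xi_j\}$. Hence the conditional law of $\mathcal E$ given $\xi$ does not depend on $H$.

We prove that $\nu_S=0$ for nonempty $S$ by induction. Larger sets are treated first and, among sets of equal size, those with a larger sum of elements come first.

Fix an ordering $j_1,\dots,j_m$ of $S$. Take integers $2k^2\le n_{j_1}<\dots<n_{j_m}$, all congruent to $1$ modulo $k!$. Let $B$ be the event that $n_j/j\in\mathcal E$ for every $j\in S$. The fraction $n_j/j$ is in lowest terms. On $B$, there are thus distinct indices $i_j$, with $i_j$ a multiple of $j$, such that $N_{i_j}/i_j=n_j/j$ and $\xi_{i_j}>0$.

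It follows that, on $B$, either the set $\{i:\xi_i>0\}$ precedes $S$ in the induction, or it equals $S$ and $i_j=j$ for all $j\in S$. As $B$ has the same probability under both populations, the induction hypothesis gives

$$
\int\operatorname{pr}(N_j=n_j\text{ for all }j\in S\mid\xi)\,\nu_S(\mathrm d\xi)=0 .
$$

The integrand vanishes unless $\xi_{j_1}<\dots<\xi_{j_m}$. On that region it is given by (S5), with

$$
e_1=n_{j_1}-(k-m+1),\qquad e_i=n_{j_i}-n_{j_{i-1}}-1\quad(i\ge2).
$$

As the $n_j$ vary, $e$ ranges over a set of the form $e^0+k!\,\{0,1,\dots\}^m$. So the restriction of $\nu_S$ to this region, weighted by the positive function $(1-\sum_iz_i)^k\prod_iz_i^{e_i^0}$, annihilates all polynomials in $z_1^{k!},\dots,z_m^{k!}$. It vanishes by the Stone–Weierstrass theorem.

Since the ordering was arbitrary, $\nu_S=0$. Finally, $\nu_\emptyset$ is carried by the origin and $\nu$ has total mass zero, so $\nu=0$. ∎

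**Proof of Theorem 2.** By Lemma S1, either hypothesis implies that the integrals

$$
\int\Phi_H(f_1)\cdots\Phi_H(f_{k-1})\,\Psi_H(f_k)\,\pi(\mathrm dH)\tag{S6}
$$

are unchanged when $\pi$ is replaced by $\widetilde\pi$. Here the $f_j$ are bounded and measurable, and $\Phi_H(f)=\int f\,\mathrm d\Phi_H$. Taking $f_j=1$ removes a factor. By bounded convergence, a factor may also be an affine function of $\Phi_H(x)$ and $\Phi_H'(x)$, for a fixed $x>0$.

By Theorem 1 and (S2), distinct angular measures have distinct $\Psi$ and distinct $\Phi$. By right-continuity, each of these pairs of distribution functions differs at some positive rational point. The polynomial tests below follow the method of moments for mixtures (Lindsay, 1989).

*Step 1: Populations with at most $K$ groups.* Write $\pi-\widetilde\pi=\sum_{g=1}^mc_g\delta_{H_g}$, with distinct $H_g$ and $2\le m\le2K$. Choose $x_2,\dots,x_m$ so that

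$$
f(H)=\{\Psi_H(x_2)-\Psi_{H_2}(x_2)\}\prod_{g=3}^m\{\Phi_H(x_g)-\Phi_{H_g}(x_g)\}
$$

is nonzero at $H_1$. This function vanishes at $H_2,\dots,H_m$ and has $m-2\le k-1$ factors involving $\Phi_H$. By (S6), $c_1f(H_1)=0$, so $c_1=0$. The same argument applies to every $c_g$.

*Step 2: A square obtained from two events.* For any constant $c$, identity (S2) gives

$$
\{1+\Phi_H'(x)\}\{\Psi_H(x)-c\}^2=\{\Phi_H(x)-c-(x+c)\Phi_H'(x)\}\{\Psi_H(x)-c\}.\tag{S7}
$$

The left-hand side is at least $\{\Psi_H(x)-c\}^2$. The right-hand side uses only one $\Phi$-factor and the $\Psi$-factor of (S6).

*Step 3: Arbitrary populations.* Let $\pi$ be carried by $\{H_1,\dots,H_K\}$ and let $k\ge2K$. For positive rationals $x_1,\dots,x_K$, define

$$
f(H)=\{1+\Phi_H'(x_1)\}\{\Psi_H(x_1)-\Psi_{H_1}(x_1)\}^2\,h(H),
\qquad h(H)=\prod_{g=2}^K\{\Phi_H(x_g)-\Phi_{H_g}(x_g)\}^2 .
$$

By (S7), $f$ uses $2K-1\le k-1$ factors involving $\Phi_H$ and one involving $\Psi_H$. Hence $\int f\,\mathrm d\widetilde\pi=\int f\,\mathrm d\pi=0$. Since $f\ge0$, it vanishes $\widetilde\pi$-almost everywhere.

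There are countably many such functions, and every $H\notin\{H_1,\dots,H_K\}$ makes one of them positive. Thus $\widetilde\pi\in\mathcal P_K$, and Step 1 applies. ∎

### S3 Necessary numbers of events

**Proof of Theorem 3.**

*Step 1: Polynomial families.* Suppose that $t\mapsto H_t$ is injective on an interval. Suppose also that, for some positive function $c$, all the functions $t\mapsto c(t)P^k_{H_t}(A)$ are polynomials of degree at most $m$.

Take $t_0<\dots<t_{m+1}$. The divided-difference weights $\prod_{l\ne i}(t_i-t_l)^{-1}$ alternate in sign and annihilate these polynomials. Multiply them by $c(t_i)$. Taking $A$ to be the whole space shows that the positive and negative weights have the same total. After normalization, they define two disjoint populations with the same law $P^k$, having $\lfloor m/2\rfloor+1$ and $\lceil m/2\rceil+1$ groups.

*Step 2: General angular measures.* In the Marshall–Olkin family of Section 4, every point of $\Pi$ with finite second coordinate lies on the line $b=va$. Hence $N$ is a function of the indicators $\mathbf 1\{Y_j<\infty\}$, $j\le k$, which are independent Bernoulli variables with parameter $v$. Step 1 with $m=k$ proves (i).

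*Step 3: The open simplex.* For $0<q<1/2$, let $Y=2q$ with probability $q/(1-q)$, and $Y=2$ otherwise. Then $E(1/Y)=1$, so $H\in\mathcal H^\circ$. Also $D(2t)=(t-q)_+/(1-q)$ for $t\le1$.

Permute the first $k-1$ events at random, so that $U_1,\dots,U_{k-1}$ are independent and uniform. Write

$$
U_j=q^{l_j}\{q+(1-q)\zeta_j\},
$$

where $\zeta_j$ is uniform and, independently, $\operatorname{pr}(l_j=l)=(1-q)q^l$ for $l\ge0$. For the last event, $l_k=0$ and $\zeta_k=1$.

Put $\eta_j=\mathbf 1\{Y_j=2q\}$. Then $U_jY_j/2$ has the same form as $U_j$, with $l_j+\eta_j$ in place of $l_j$, and $\xi_j=\zeta_j\mathbf 1\{l_j+\eta_j=0\}$. The vector $N$ is determined by the order of the $U_j$, the order of the $U_jY_j$, and the counts $M_j$. Its conditional law given $(l_j,\eta_j)_j$ therefore does not involve $q$.

Sort $l_1,\dots,l_{k-1}$ increasingly, breaking ties by index, and let $g_1,\dots,g_{k-1}$ be the successive gaps, starting from zero. The conditional law of $N$ depends only on the sorting permutation, the $\eta_j$, and the values $\min(g_i,2)$. These data define finitely many classes.

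Since $\sum_jl_j=\sum_i(k-i)g_i$, each nonempty class has probability

$$
\frac{q^{s}(1-2q)^{k-s}}{1-q}\prod_{i=1}^{k-1}\lambda_i,\qquad s=\sum_{j=1}^k\eta_j ,
$$

where $\lambda_i$ is $1$, $q^{k-i}$ or $q^{2(k-i)}/(1-q^{k-i})$ according as $g_i=0$, $g_i=1$ or $g_i\ge2$. Multiplication by $c(q)=(1-q)\prod_{i<k}(1-q^i)$ gives a polynomial of degree at most $k+k(k-1)=k^2$. Step 1 with $m=k^2$ proves (ii). ∎

### S4 Consistency of the clustering procedure

**Proof of Theorem 4.** Each $\mathcal P_m$ is compact, and $\pi\mapsto P_\pi^k$ is continuous by Lemma 1. Put $\delta=\varrho(\widehat P,P_\pi^k)$. The rank vectors are independent and identically distributed, so $E\delta\le n^{-1/2}+b_T$. Hence $\operatorname{pr}(\delta\le\varepsilon)\to1$.

*Step 1: Number of groups and angular measures.* In case (i), $\delta\le\varepsilon$ implies $\widehat K\le K$. If $K\ge2$, Theorem 2(i) shows that $P_\pi^k$ lies outside the compact image of $\mathcal P_{K-1}$, and hence at positive distance from it. Thus $\operatorname{pr}(\widehat K=K)\to1$.

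On this event, $\varrho(P^k_{\widehat\pi},P_\pi^k)\le2\delta$. The map $\pi\mapsto P_\pi^k$ is continuous and injective on the compact set $\mathcal P_K$, so $\widehat\pi\to\pi$ weakly in probability. Since $\pi$ has exactly $K$ atoms and $\widehat\pi$ has at most $K$, the atoms and weights converge after relabelling.

In case (iii), Theorem 2(ii) places $P_\pi^k$ at positive distance from the image of $\mathcal P_K$, which gives the claim.

*Step 2: Assignment.* For finite $r$, the singleton $\{r\}$ is both open and closed. The score $\widehat\alpha_gP^k_{\widehat H_g}\{r\}$ therefore converges in probability to $\alpha_gP^k_{H_g}\{r\}$. So does the proportion of vectors with group $g$ and ranks $r$.

With probability tending to one, the label assigned to $r$ thus maximizes the limiting score. When every $H_g$ lies in $\mathcal H^\circ$, the limiting proportions sum to one over $g$ and finite $r$. Summing over an increasing sequence of finite sets of $r$ proves (ii). ∎

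### S5 Arbitrary dimension

**Proof of Theorem 5.** The intensity $\Lambda$ is now the image of $p\,\mathrm ds\,H(\mathrm d\theta)$ under $(s,\theta)\mapsto(s/\theta^{(m)})_{m\le p}$. The proof of Lemma 1 applies, with the allocations as independent marks.

*Step 1: The bijection.* The condition $H\{\theta^{(1)}=0\}=0$ is equivalent to $E(1/Y^{(m)})=1$ for every $m$. By Step 4 of the proof of Theorem 1, this is the stated condition on the margins of $\Psi_H$. Under it, the law of $(Y^{(m)})_m$ determines $H$, and every law on $(0,\infty]^{p-1}$ with these moments occurs.

The $m$th margin of $\Psi_H$ determines $D_m$ by Theorem 1. Let $\omega_m$ be the inverse of $D_m$, extended by continuity to $0$ and $\infty$. By (S1), $Y^{(m)}\ge\omega_m(0)$ almost surely, so $Y^{(m)}=\omega_m(D_m(Y^{(m)}))$. The law of $(Y^{(m)})_m$ is therefore the image of $\Psi_H$ under $(\omega_m)_m$, which proves injectivity.

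For surjectivity, start from any admissible $\Psi$, obtain the $\omega_m$ from its margins by Theorem 1, and take the same image.

*Step 2: Recovering the integrals (S6).* The points allocated to different variables form independent Poisson processes. The counts in variable $m$ are thus $\mathcal N_m\{\Gamma_k\xi_j^{(m)}/(p-1)\}$, where $\xi_j^{(m)}=D_m(U_jY_j^{(m)})$ and the processes $\mathcal N_m$ are independent.

Fix the order of the events in each variable. Formula (S5) then holds for all increments jointly, with $z$ the vector of increments of the $\xi^{(m)}_j/(p-1)$ divided by one plus their total. Step 1 of the proof of Lemma S1 shows that the split ranks determine (S6).

*Step 3: Recovering $\Psi_H$ from $\Phi_H$.* Let $F$ now be the joint distribution function of $Y=(Y^{(m)})_m$. For $t\ge1$,

$$
\operatorname{pr}(UY\le ty)=t\int_t^\infty F(sy)s^{-2}\,\mathrm ds .
$$

For $x\in(0,\infty]^{p-1}$, put $x^t=(D_m(t\,\omega_m(x_m)))_m$. Differentiating from the right at $t=1$ gives

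$$
\Psi_H(x)=\Phi_H(x)-\lim_{t\downarrow1}\frac{\Phi_H(x^t)-\Phi_H(x)}{t-1},\tag{S8}
$$

and the difference quotients are bounded by one. The margins of $\Phi_H$ determine the $D_m$, so $\Phi_H$ determines $\Psi_H$ and hence $H$. Step 1 of the proof of Theorem 2 now applies without change.

*Step 4: Arbitrary populations.* Define $h$ as in Step 3 of the proof of Theorem 2, using points $x_g$ whose coordinates are positive rationals or infinite. Apply (S7) to each margin in turn. It follows that $h\,\mathrm d\widetilde\pi$, like $h\,\mathrm d\pi$, is carried by the measures $H$ whose functions $D_2,\dots,D_p$ equal those of $H_1$.

On this set, the points $x^t$ do not depend on $H$. By (S8), $\Psi_H(x)$ is then a bounded limit of fixed linear functionals of $\Phi_H$. Use this representation for one factor of the square below. Then (S6) gives

$$
\int h(H)\{\Psi_H(x)-\Psi_{H_1}(x)\}^2\,\widetilde\pi(\mathrm dH)
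=\int h(H)\{\Psi_H(x)-\Psi_{H_1}(x)\}^2\,\pi(\mathrm dH)=0 .
$$

As before, $\widetilde\pi$ is carried by $\{H_1,\dots,H_K\}$, and so equals $\pi$.

*Step 5: Optimality.* Take $Y^{(2)}=\dots=Y^{(p)}$ from the Marshall–Olkin family of Section 4, for which $E(1/Y^{(m)})=1$. The limiting split ranks are again a function of $k$ independent Bernoulli variables with parameter $v$. Step 1 of the proof of Theorem 3 applies with $m=k$. ∎

## References

David, H.A., O'Connell, M.J., Yang, S.S. (1977). Distribution and expected value of the rank of a concomitant of an order statistic. *Annals of Statistics* 5, 216–223.

Dombry, C., Ribatet, M., Stoev, S. (2018). Probabilities of concurrent extremes. *Journal of the American Statistical Association* 113, 1565–1582.

Fernández Serrano, J. (2021). Semiparametric bivariate extreme-value copulas. arXiv:2109.11307.

Gasser, K., Segers, J., Ragone, F. (2026). Clustering extremal dependence structures via Wasserstein distances between angular measures. arXiv:2610.21931.

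Khorrami Chokami, A., Kratz, M. (2023). On the relation between extremal dependence and concomitants. arXiv:2301.08856.

Ledford, A.W., Tawn, J.A. (1998). Concomitant tail behaviour for extremes. *Advances in Applied Probability* 30, 197–215.

Lindsay, B.G. (1989). Moment matrices: applications in mixtures. *Annals of Statistics* 17, 722–740.

O'Toole, P., Rohrbeck, C., Richards, J. (2025). Clustering of multivariate tail dependence using conditional methods. arXiv:2510.20424.

Resnick, S.I. (2007). *Heavy-Tail Phenomena: Probabilistic and Statistical Modeling*. Springer, New York.

Teicher, H. (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics* 34, 1265–1269.

Vandermeulen, R.A., Scott, C.D. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics* 47, 2704–2733.

Vignotto, E., Engelke, S., Zscheischler, J. (2021). Clustering bivariate dependencies of compound precipitation and wind extremes over Great Britain and Ireland. *Weather and Climate Extremes* 32, 100318.
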